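# The Simulation Time of Statistical Model Checking: Sharp Bounds near the Threshold, with Priors on Models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical Model Checking, Sequential Hypothesis Testing, Bayesian Statistics, Optimal Stopping, Splitting, Systems Biology

**Abstract**

Statistical Model Checking algorithms are usually compared by the number of complete traces they draw. We count simulation steps instead, and let the algorithm pause, resume, abandon and optionally copy its simulations. Its error probability must be at most $\alpha$ for every law on traces. Its own computation is not charged.

Take a model with countably many traces and finite mean trace length, whose satisfaction probability is in $(0,1)$ and at distance $\Delta$ from the threshold. We show that the least expected number of steps is $(2+o(1))R^2\Delta^{-2}\log(1/\alpha)$ as $\Delta,\alpha\to0$ with $\log\log(1/\Delta)=o(\log(1/\alpha))$. The constant $R$ is explicit, both with and without copying.

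A Bayesian algorithm with a prior on the model itself comes arbitrarily close to this constant, for each such model in the Kullback–Leibler support of the prior. Given a bound $B$ on the mean trace length, a variant needs $O\big(R^2L/\Delta^2+B\sqrt{L(L+D)}/\Delta\big)$ expected steps. Here $L=\log(1/\alpha)+\log\log(16B/\Delta)$, and $e^{-D}$ is the prior mass within divergence $\Delta$ of the true model. The second term is necessary in the worst case, up to the iterated logarithm and a factor $\sqrt{\log(1/\Delta)}$.

# 1 Introduction

Stochastic models of biochemical systems are often too large for numerical verification but can still be simulated. Given such a model, a formula $\phi$ of Bounded Linear Temporal Logic (BLTL) and a threshold $\theta\in(0,1)$, let $p$ be the probability that a trace satisfies $\phi$. The *Probabilistic Model Checking* (PMC) problem is to decide between

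$$H_0:p\geqslant\theta\qquad\text{and}\qquad H_1:p<\theta .$$

The standard statistical algorithms [10, 24] simulate each trace until its verdict is known and then apply a test to the verdicts. Jha, Clarke, Langmead, Legay, Platzer and Zuliani [13] made this test Bayesian, with a prior on $p$. They point out that traces can be expensive to generate, and they leave open how to use a prior on the starting state and the parameters of the model.

These two issues are linked. Put $\Delta=|p-\theta|$, and let $\bar\tau$ be the mean number of steps in a trace. An algorithm that completes all its traces, and errs with probability at most $\alpha$ on every model, needs about

$$\frac{2p(1-p)\,\bar\tau}{\Delta^2}\log\frac1\alpha \tag{1}$$

steps when $\Delta$ and $\alpha$ are small. No prior changes this (Section 2.2). However, the outcome of a trace is often nearly settled long before it is certain. A prior on the model can indicate which simulations are worth continuing. We determine how much this can save when the error guarantee must survive a wrong prior.

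For models with countably many traces and finite $\bar\tau$, and with only simulation steps charged, our contributions are:

- A lower bound for all adaptive algorithms, which replaces $p(1-p)\bar\tau$ in (1) by a constant $R^2$ when $\Delta\bar\tau\ll R^2$. Without copying, $R$ is given by a Gittins index. With copying, it is a sum of conditional standard deviations.
- An algorithm that accepts any prior on models, has no indifference region, and errs with probability at most $\alpha$ on every model. For models in the Kullback–Leibler support of the prior, it approaches the lower bound, including the constant, in the limit stated in the abstract.
- A non-asymptotic bound in which prior mass $e^{-D}$ near the truth adds a cost proportional to $\sqrt D/\Delta$, and a worst-case lower bound that matches this up to logarithmic factors.
- An autocatalytic model with traces of length about $n$ for which $p(1-p)\bar\tau$ has order $n$, while $R^2=O(\log^2n)$.

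# 2 Background and Related Work

## 2.1 Traces, Models and Checkers

A simulator emits one symbol per step from a countable alphabet. A symbol may record a reaction, a state, or a duration written to finite precision. The first symbol also carries the starting state. A *monitor* reads the symbols and halts with a verdict. For BLTL and time-divergent executions, a finite prefix suffices [13, Lemma 1]. We use nothing else about the logic.

Formally, a monitor is a prefix-free set $\Omega$ of nonempty finite words, the *complete traces*, with a verdict $X:\Omega\to\{0,1\}$. The length of a trace is $\tau$. A *model* is any probability law $\mu$ on $\Omega$. We write $p=p(\mu)=\mathbb E_\mu X$ and $\bar\tau=\mathbb E_\mu\tau$. Expectations refer to $\mu$ unless marked otherwise.

**Definition 1** *A* step *extends a stored incomplete prefix $x$ by a fresh symbol drawn from $\mu(\cdot\mid x)$. The empty prefix is always available. A* checker *chooses steps adaptively, possibly at random, and may stop and accept $H_0$ or $H_1$. A* pausing *checker replaces $x$ by its extension. A* copying *checker may also keep $x$. The number of steps taken is $T$. A checker is* $\alpha$-valid *if, for every model on $\Omega$, it accepts the false hypothesis with probability at most $\alpha$.*

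Throughout, $0<\alpha<1/2$. As in [13], no Markov structure is assumed. Methods that alter the transition probabilities, such as importance sampling, fall outside Definition 1.

Let $\mathcal F_t$ be generated by the first $t$ symbols. Sums over $t$ run from $1$ to $\tau$, and stopping times take values in $\{0,\dots,\tau\}$. A process $g$ is *predictable* if $g_t$ is $\mathcal F_{t-1}$-measurable. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli case. The letters $C,c$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line.

We use the standard change-of-measure inequality [3, 15]. Let $x_n$ be the prefix extended at step $n$. If $\mathbb E_\mu T<\infty$ and $A$ is the event of accepting a given hypothesis, then for every model $\nu$,

$$\mathbb E_\mu\sum_{n\leqslant T}\mathrm{KL}\big(\mu(\cdot\mid x_n)\,\|\,\nu(\cdot\mid x_n)\big)\geqslant\mathrm{kl}\big(\mathbb P_\mu(A),\mathbb P_\nu(A)\big). \tag{2}$$

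If the checker is $\alpha$-valid and $\mu,\nu$ satisfy different hypotheses, the right side is at least $\mathrm{kl}(1-\alpha,\alpha)$. This is asymptotic to $\log(1/\alpha)$ as $\alpha\to0$.

## 2.2 Existing Algorithms

The tests in [10, 13, 24] use complete traces. For such tests, take $0<p<1$ and reweight $\mu$ according to the verdict so that $p$ moves to $\theta$, or just beyond it. Inequality (2) and Wald's identity give

$$\mathbb ET\geqslant\bar\tau\,\mathrm{kl}(1-\alpha,\alpha)/\mathrm{kl}(p,\theta),$$

which yields (1). Much is known about the optimal *number* of samples [4, 17, 20], including the iterated logarithm caused by not knowing $\Delta$ [5].

Abandoning and copying simulations go back to Russian roulette and splitting [14]. In Model Checking they have been used for unbounded properties [23] and rare events [12]. Their efficiency is usually measured by the product of variance and work [8], as in multilevel Monte Carlo [6].

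The closest result for pausing that we know is that of Rhee and Glynn [18]. They optimize this product over truncation times that are independent of the path. Our constant for copying has the form of a Neyman allocation, and a similar expression is the optimal variance for weighted ensemble splitting [22]. Restart schedules for Las Vegas algorithms [16] address the different task of obtaining a single successful run. Our lower bounds range over all adaptive checkers, and our upper bounds give an error guarantee at finite sample size for every model.

The algorithm combines several known tools:

- martingale control variates [9] and inverse-probability weighting [19], which also underlie inference with untrusted predictions [25];
- tests by betting [21];
- the cumulative divergence bound for Bayesian prediction [2].

The square root in $\sqrt D$ reflects Bakhvalov's principle [1] of dividing the effort between learning an approximation and sampling its residual.

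# 3 Bayesian Model Checking with Partial Traces

## 3.1 The Cost of a Verdict

Define

$$M_t=\mathbb E[X\mid\mathcal F_t],\qquad d_t=M_t-M_{t-1},\qquad\sigma_t^2=\mathbb E[d_t^2\mid\mathcal F_{t-1}].$$

Thus $\sigma_t^2$ is the variance resolved by step $t$. Sampling that step with intensity $g_t$ costs $g_t$ and contributes variance $\sigma_t^2/g_t$. Without copying, the intensity cannot increase along a trace.

**Definition 2** *For a positive predictable process $g$, let $J(g)=\mathbb E\sum_t(d_t^2/g_t+g_t)$. Set*

$$R_{\rm pause}=\tfrac12\inf\{J(g):g\text{ nonincreasing}\},\qquad R_{\rm copy}=\mathbb E\sum_t\sigma_t .$$

*In a statement about either kind of checker, $R$ denotes the corresponding constant.*

The inequality of arithmetic and geometric means, and a constant choice of $g$, give

$$R_{\rm copy}^2\leqslant R_{\rm pause}^2\leqslant p(1-p)\bar\tau .$$

To compute $R_{\rm pause}$, introduce

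$$\Phi(z)=\inf_S\big\{\mathbb E(X-M_S)^2+z\,\mathbb ES\big\},\qquad
\gamma_t=\sup_{S\geqslant t}\frac{\mathbb E[(M_S-M_{t-1})^2\mid\mathcal F_{t-1}]}{\mathbb E[S-t+1\mid\mathcal F_{t-1}]},$$

where $S$ ranges over stopping times. The first is the risk of predicting the verdict early when each step costs $z$. The second is the Gittins index [7] with resolved variance as the reward.

**Proposition 1** *If $\bar\tau<\infty$, then*

$$R_{\rm pause}=\frac14\int_0^\infty\Phi(z)\,z^{-3/2}\,dz=\mathbb E\sum_t\sqrt{\min_{s\leqslant t}\gamma_s}\,.$$

*(Proof in Appendix A.)*

**Theorem 1 (Lower bound)** *Let $\bar\tau<\infty$, $0<p<1$ and $\Delta>0$. Every $\alpha$-valid checker satisfies*

$$\mathbb ET\geqslant\frac{2R^2}{\Delta^2}\Big(1-\frac{20\sqrt{\Delta\bar\tau}}{R}\Big)\,\mathrm{kl}(1-\alpha,\alpha).$$

*(Proof in Appendix B.)*

This holds even for a checker designed with $\mu$ in mind.

## 3.2 Algorithm

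Fix an accuracy $0<\varepsilon\leqslant1/8$ and a *floor* $0<f\leqslant1$. The basic operation is a *probe*. It is guided by a model $\nu$, the current guess, and returns an estimate $Y$ of $p$. The estimate is bounded and unbiased however wrong $\nu$ is. With probability $f$ the probe also *records* a complete trace.

**The pausing probe.** A *design* consists of an adapted predictor $V_t\in[0,1]$ with $V_\tau=X$, and a predictable nonincreasing schedule $g_t\in[f,1]$. Put $u_t=1/g_t$ and $u_0=0$. The *loss* of the design on a trace is $\ell=v+w$, where

$$v=\sum_t(u_t-u_{t-1})(X-V_{t-1})^2,\qquad w=\sum_t(g_t-f).$$

The design is *capped* if $w\leqslant1+1/(\varepsilon f)$ on every trace.

The probe chooses a capped design for which $\mathbb E_\nu\ell$ is within $f$ of the infimum over capped designs. It draws $U$ uniformly from $[0,1]$, starts a simulation, and performs step $t$ as long as $U\leqslant g_t$. It returns

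$$Y=V_0+\sum_t\mathbf 1\{U\leqslant g_t\}\,\frac{V_t-V_{t-1}}{g_t},$$

and records the trace if $U\leqslant f$.

**The copying probe.** Let

$$V_t=\mathbb E_\nu[X\mid\mathcal F_t],\qquad\hat d_t=V_t-V_{t-1},\qquad\hat\sigma_t^2=\mathbb E_\nu[\hat d_t^{\,2}\mid\mathcal F_{t-1}].$$

At prefixes of $\nu$-probability zero, take $\hat\sigma=0$ and any values of $V$ in $[0,1]$, keeping $V_\tau=X$.

With probability $1-f$, the probe returns $V_0$. Otherwise it grows and records one complete trace. At step $t$ it draws $k_t=\max\{1,\lceil\hat\sigma_t/f\rceil\}$ one-step continuations and keeps the first. It adds the average of their values $\hat d_t$ to a running sum $Z_t$, with $Z_0=0$. Once $|Z_t|>1/\varepsilon$, it uses only one continuation at each later step. It returns $Y=V_0+Z_\tau/f$.

**The test.** Let $\pi$ be any prior on models. The *predictive model* is the posterior mean of $\mu$ given the recorded traces. If the posterior is undefined, any model may be used. For $j\geqslant0$ put

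$$\beta_j=\tfrac12\varepsilon^2f(1+\varepsilon)^{-j},\qquad q_j=\frac1{(j+1)(j+2)} .$$

**Algorithm 1** Bayesian Model Checking with Partial Traces

**Require:** threshold $\theta$, error bound $\alpha$, prior $\pi$ on models, parameters $\varepsilon,f$

```
W⁺_j := 1 and W⁻_j := 1 for all j ≥ 0
loop
   ν := predictive model given the recorded traces
   Y := result of a probe guided by ν
   W⁺_j := W⁺_j · (1 + β_j (Y − θ))   for all j
   W⁻_j := W⁻_j · (1 − β_j (Y − θ))   for all j
   if Σ_j q_j W⁺_j ≥ 1/α then return H_0 accepted
   if Σ_j q_j W⁻_j ≥ 1/α then return H_1 accepted
end loop
```

The quality of the prior at the true model is measured by

$$D_r=-\log\pi\{\mu':\mathrm{KL}(\mu\|\mu')\leqslant r\}.$$

**Theorem 2 (Upper bound)** *For every prior, Algorithm 1 is $\alpha$-valid, and it terminates with probability one whenever $p\neq\theta$. If also $\bar\tau<\infty$, then for every $r\in[0,1]$,*

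$$\mathbb ET\leqslant(1+C\varepsilon)\frac{2R^2}{\Delta^2}L_\varepsilon+C_\varepsilon\left(\frac{(f\bar\tau+r/f)^2}{\Delta^2}L_\varepsilon+\frac{L_\varepsilon+D_r}{f^2}\right),$$

*where $L_\varepsilon=\log(1/\alpha)+2\log\log(16\bar\tau/\Delta)+C_\varepsilon$. (Proof in Appendices C and D.)*

We say that $\mu$ is in the *Kullback–Leibler support* of $\pi$ if $D_r<\infty$ for all $r>0$.

**Corollary 1 (Sharp constant)** *Fix a model in that support with $\bar\tau<\infty$ and $0<p<1$. Let $\theta\to p$ and $\alpha\to0$ with $\log\log(1/\Delta)=o(\log(1/\alpha))$. Then every family of $\alpha$-valid checkers has*

$$\liminf\frac{\Delta^2\,\mathbb ET}{\log(1/\alpha)}\geqslant2R^2 .$$

*For Algorithm 1, the corresponding upper limit is at most $(1+C\varepsilon)2R^2+C_\varepsilon f^2\bar\tau^2$. This is arbitrarily close to $2R^2$ for suitable $\varepsilon$ and $f$.*

This follows from Theorems 1 and 2 by taking the limit with $r$ fixed and then letting $r\to0$.

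## 3.3 Verification without Tuning

The best floor depends on unknown quantities. At the cost of a constant factor, it can be found during the run.

**Theorem 3** *Given $\theta$, $\alpha$, $\pi$ and $B\geqslant1$, there is an $\alpha$-valid checker of either kind with the following property. For every model with $\bar\tau\leqslant B$ and $\Delta>0$, and every $r\geqslant0$,*

$$\mathbb ET\leqslant C\min\left\{\frac{BL}{\Delta^2},\ \frac{(R^2+rB)L}{\Delta^2}+\frac B\Delta\sqrt{L(L+D_r)}\right\},$$

*where $L=\log(1/\alpha)+\log\log(16B/\Delta)$. (Proof in Appendix E.)*

Taking $r=\Delta$ gives the bound in the abstract. The first term of the minimum limits the harm done by a misleading prior. The next theorem shows that the dependence on the prior cannot be improved by much.

**Theorem 4** *Let $\alpha,\Delta\in(0,1/100]$, $L_0=\log(1/\alpha)$ and $0\leqslant D\leqslant L_0/\Delta^2$, and let $B\geqslant2$ be an integer. There are a monitor, a threshold and a family of at most $e^D$ models, each with $\tau=B$, $R\leqslant1/2$ and $\Delta\leqslant|p-\theta|\leqslant3\Delta$, such that every $\alpha$-valid checker, even with copying, has*

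$$\mathbb ET\geqslant c\,\frac B\Delta\left(L_0+\sqrt{\frac{L_0D}{\log(1/\Delta)}}\right)$$

*on some model in the family. (Proof in Appendix F.)*

Under the uniform prior on this family, each of its members has $D_r\leqslant D$ for all $r$.

# 4 Benchmarks

The comparisons in this section are analytic. We report no experiments.

## 4.1 Autocatalytic Competition

Start with one molecule of each of two species. At each step a uniformly chosen molecule duplicates. Let $n\geqslant3$ be odd. The property is that the first species takes a majority of the first $n$ reactions. If $a$ counts that species and steps have unit duration, this is

$$\mathbf F^{n}\big(a\geqslant(n+3)/2\big).$$

Here $p=1/2$ and $n/2\leqslant\tau\leqslant n$, so $p(1-p)\bar\tau\geqslant n/8$.

**Proposition 2** *For this model, $R_{\rm pause}\leqslant C\log n$. (Proof in Appendix G.)*

Near the threshold, Corollary 1 therefore improves on every $\alpha$-valid checker that completes its traces by a factor of at least $cn/\log^2n$.

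## 4.2 Other Sources of Savings

Variation in trace length is enough to give a saving. Since $\mathbb E(X-M_{t-1})^2\leqslant\mathbb P(\tau\geqslant t)/4$, summation by parts gives $\mathbb E\sum_t\sqrt t\,d_t^2\leqslant\mathbb E\sqrt\tau/4$. Also $\sum_{t\leqslant\tau}t^{-1/2}\leqslant2\sqrt\tau$. Taking $g_t$ proportional to $t^{-1/2}$ shows that, for every model,

$$R_{\rm pause}^2\leqslant\tfrac12(\mathbb E\sqrt\tau)^2 .$$

Copying can save more. If a trace consists of $n-1$ deterministic steps followed by a fair coin, then $R_{\rm pause}^2=n/4$ and $R_{\rm copy}^2=1/4$.

## 4.3 Different Classes of Priors

For a discrete prior, $D_r\leqslant\log(1/\pi\{\mu\})$.

Suppose next that the model has $d$ real parameters $k$, that the prior density is bounded below near the true value, and that $\mathrm{KL}(\mu_k\|\mu_{k'})=O(|k-k'|^2)$ there. Then $D_r\leqslant\frac d2\log(1/r)+O(1)$ as $r\to0$.

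If the alphabet has finite size $a$, a single prior covers every model with $\bar\tau<\infty$ in Corollary 1. Let $\nu_0$ be the law proportional to $(2a)^{-\tau}$. Give positive mass to each law $(1-1/k)\rho+\nu_0/k$, where $k\geqslant2$ is an integer and $\rho$ is rational and finitely supported. Given $\mu$ and a finite set $F$ of traces, choose $\rho\geqslant(1-1/k)\mu$ on $F$. The divergence from $\mu$ is then at most

$$2\log\frac k{k-1}+\mathbb E\big[\log k+\tau\log(2a);\ \Omega\setminus F\big].$$

This is arbitrarily small if we take first $k$ and then $F$ large.

# 5 Conclusions and Future Work

We have determined the leading term of the simulation time of statistical Model Checking near the threshold, with and without copying. A prior on the model cannot improve (1) if every trace is completed. Used to schedule partial traces, it can approach the best possible constant, and the error guarantee does not depend on it.

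Three questions remain open. When $\Delta\bar\tau$ is not small compared with $R^2$, we prove optimality only in the worst case and not for each model. Theorems 3 and 4 differ by logarithmic factors. Finally, computing a design may be expensive. Validity holds for every design, so cheap approximations are safe, but we have not analyzed the trade-off between computation and simulation.

# Appendices

We use two elementary facts. For $|x|\leqslant\eta<1$,

$$\log(1+x)\geqslant x-\frac{x^2}{2(1-\eta)} . \tag{3}$$

If $0=u_0\leqslant u_1\leqslant\cdots$ and $V_t\in[0,1]$, then summation by parts gives

$$\Big|\sum_{t\leqslant n}u_t(V_t-V_{t-1})\Big|=\Big|\sum_{t\leqslant n}(u_t-u_{t-1})(V_n-V_{t-1})\Big|\leqslant u_n . \tag{4}$$

## A The Index Formula

**Proof of Proposition 1.** We may allow $g_t=0$, with $0/0=0$. This does not change the infimum, because $J(g+\eta)\leqslant J(g)+\eta\bar\tau$.

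For predictable nonincreasing $g$ and $y>0$, the number $S_y$ of indices with $g_t>y$ is a stopping time. Write $g_t=\int_0^{g_t}dy$ and $1/g_t=\int_{g_t}^\infty y^{-2}dy$. Orthogonality of martingale differences gives

$$J(g)=\int_0^\infty\Big(\mathbb ES_y+y^{-2}\,\mathbb E(X-M_{S_y})^2\Big)dy\geqslant\int_0^\infty\frac{\Phi(y^2)}{y^2}\,dy .$$

In the problem defining $\Phi(z)$, the horizon $\tau$ is finite and the loss is dominated by the integrable variable $1+z\tau$. By the Snell envelope theorem, it is optimal to stop as soon as no continuation strictly lowers the conditional expected loss. At time $t-1$ this means $\gamma_t\leqslant z$.

Hence $g_t=\sqrt{\min_{s\leqslant t}\gamma_s}$ makes every $S_y$ optimal and gives equality. Substituting $z=y^2$ proves the first formula. This $g$ also minimizes $J$ among its own scalar multiples, so the two parts of $J(g)$ are equal. That proves the second formula. ∎

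## B The Lower Bound

**Lemma 1** *Let $\bar\tau<\infty$, $0<\varepsilon\leqslant1/8$, $f>0$ and $0<\beta\leqslant\varepsilon f$. For either choice of sign, there is a model $\nu$ such that*

$$\pm\big(p(\nu)-p\big)\geqslant\beta(R-2f\bar\tau),$$

*and, for every checker of the given kind, the left side of (2) is at most $\beta^2\,\mathbb ET/(2(1-4\varepsilon))$.*

**Proof for pausing.** Minimize $J$ over predictable nonincreasing $g\geqslant f$. Since $d_t^2\leqslant1$, truncating $g$ at $\max(1,f)$ does not increase $J$. There are countably many prefixes, so a minimizer exists by compactness and dominated convergence.

For any stopping time $S$, the perturbation $g_t+\eta\mathbf 1\{t\leqslant S\}$ is feasible for $\eta>0$. Differentiating at $\eta=0$, which is justified by $\bar\tau<\infty$, gives

$$\mathbb E\sum_{t\leqslant S}d_t^2/g_t^2\leqslant\mathbb ES . \tag{5}$$

The perturbation $g_t-\eta(g_t-f)$ is also feasible. It gives $\mathbb E\sum_t(g_t-f)(d_t^2/g_t^2-1)\geqslant0$, and hence $\mathbb E\sum_td_t^2/g_t\geqslant\mathbb E\sum_tg_t-f\bar\tau$. Since $J(g)\geqslant2R$,

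$$\mathbb E\sum_td_t^2/g_t\geqslant R-f\bar\tau/2 .$$

Let $\Lambda_t=1\pm\beta\sum_{s\leqslant t}d_s/g_s$. This is a martingale, and $|\Lambda_t-1|\leqslant\beta/f\leqslant\varepsilon$ by (4). So $\nu=\Lambda_\tau\mu$ is a model, and

$$p(\nu)-p=\pm\beta\,\mathbb E\sum_td_t^2/g_t .$$

By the chain rule, (3) and (5), the expected divergence accumulated along one trace up to a stopping time $S$ is

$$\mathbb E[-\log\Lambda_S]\leqslant\frac{\mathbb E(\Lambda_S-1)^2}{2(1-\varepsilon)}\leqslant\frac{\beta^2\,\mathbb ES}{2(1-\varepsilon)} .$$

Realize the checker's simulations by independent traces drawn in advance. Let $S_i$ be the total number of steps given to trace $i$. Condition on the other traces and on the checker's randomness. Then $S_i$ is a stopping time for trace $i$, because whether its step $t+1$ is ever requested depends only on its first $t$ symbols. Apply the last bound and sum over $i$, using $T=\sum_iS_i$.

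**Proof for copying.** Put $g_t=\max(\sigma_t,f)$. Define $\Lambda$ as above, but freeze it at the first time $S$ with $|\Lambda_S-1|>\varepsilon$. Set $S=\tau$ if there is no such time. The increments are at most $\varepsilon$ in absolute value, so $\nu=\Lambda_\tau\mu$ is again a model.

For $t\leqslant S$, the one-step likelihood ratio is $1\pm\beta d_t/(g_t\Lambda_{t-1})$, which is within $2\varepsilon$ of $1$. Afterwards it is $1$. By (3), the divergence at *every* prefix is at most

$$\frac{\beta^2}{2(1-\varepsilon)^2(1-2\varepsilon)}\leqslant\frac{\beta^2}{2(1-4\varepsilon)} .$$

This proves the second claim. For the first,

$$\pm(p(\nu)-p)=\beta\,\mathbb E\sum_{t\leqslant S}\sigma_t^2/g_t\geqslant\beta\Big(R-f\bar\tau-\mathbb E\sum_{t>S}\sigma_t\Big).$$

Chebyshev's inequality gives $\mathbb P(S<\tau)\leqslant\beta^2\bar\tau/\varepsilon^2\leqslant f^2\bar\tau$. By Cauchy–Schwarz,

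$$\mathbb E\sum_{t>S}\sigma_t\leqslant\big(\bar\tau\,\mathbb E(X-M_S)^2\big)^{1/2}\leqslant\big(\bar\tau\,\mathbb P(S<\tau)\big)^{1/2}\leqslant f\bar\tau .\qquad∎$$

**Proof of Theorem 1.** We have $R>0$ because $0<p<1$. Put $\varepsilon=2\sqrt{\Delta\bar\tau}/R$. The claim is trivial if $\varepsilon>1/8$ or $\mathbb ET=\infty$. Otherwise take

$$f=\frac{\varepsilon R}{\bar\tau},\qquad\beta=\frac\Delta{(1-3\varepsilon)R}.$$

Then $\beta\leqslant\varepsilon f$ and $\beta(R-2f\bar\tau)>\Delta$. Lemma 1 therefore supplies a model on the other side of $\theta$. Inequality (2) gives

$$\mathbb ET\geqslant(1-4\varepsilon)(1-3\varepsilon)^2\,\frac{2R^2}{\Delta^2}\,\mathrm{kl}(1-\alpha,\alpha),$$

and $(1-4\varepsilon)(1-3\varepsilon)^2\geqslant1-10\varepsilon$. ∎

## C Analysis of the Probes

**Lemma 2** *For all models $\mu,\nu$, a probe guided by $\nu$ has $\mathbb E_\mu Y=p$ and $|Y-V_0|\leqslant(2+1/\varepsilon)/f$. It records a trace with probability $f$, and the recorded trace has law $\mu$. If $\bar\tau<\infty$, then*

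$$\operatorname{Var}Y+\mathbb E[\text{steps of the probe}]\leqslant2(1+\varepsilon)^3R+C_\varepsilon\Big(f\bar\tau+\frac{\mathrm{KL}(\mu\|\nu)}f\Big). \tag{6}$$

Write $K=\mathrm{KL}(\mu\|\nu)$ and $h^2=\sum_\omega(\sqrt{\mu(\omega)}-\sqrt{\nu(\omega)})^2$. Recall that $h^2\leqslant K$. For a function $0\leqslant G\leqslant b$, the triangle inequality in $\ell^2$ gives

$$\big|\sqrt{\mathbb E_\mu G}-\sqrt{\mathbb E_\nu G}\big|\leqslant h\sqrt b . \tag{7}$$

The claim about recording is immediate for both probes.

### C.1 Pausing

Given the trace, $Y$ has mean $X$, and $|Y-V_0|\leqslant1/f$ by (4). The identity

$$\frac{\mathbb P(U\leqslant g_s,\ U\leqslant g_t)}{g_sg_t}=u_{\min(s,t)}$$

shows that the conditional mean of $(Y-V_0)^2$ is $v$. The conditional mean number of steps is $w+f\tau$. So the left side of (6) is at most $\mathbb E_\mu\ell+f\bar\tau$. Since $v\leqslant1/f$, every capped design has $\ell\leqslant b:=3/(\varepsilon f)$.

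We first construct a good capped design for $\mu$. Take $V=M$ and a nonincreasing $g$ with $J(g)\leqslant2R+f$, extending both to prefixes of $\mu$-probability zero in any admissible way. Clip $g$ to $[f,1]$. For $V=M$ we have $\mathbb Ev=\mathbb E\sum_td_t^2/g_t$, so the clipped design has $\mathbb E\ell\leqslant2R+f$.

Now set $g_t=f$ as soon as $\sum_{s<t}(g_s-f)>1/(\varepsilon f)$. The resulting design is capped. It differs from the previous one on an event of probability at most $\varepsilon f(2R+f)$, where the loss grows by at most $1/f$. Its loss $\ell^\mu$ therefore satisfies

$$\mathbb E_\mu\ell^\mu\leqslant(1+\varepsilon)(2R+f).$$

The design used by the probe has loss $\ell^\nu$ with $\mathbb E_\nu\ell^\nu\leqslant\mathbb E_\nu\ell^\mu+f$. Applying (7) twice,

$$\sqrt{\mathbb E_\mu\ell^\nu}\leqslant\sqrt{\mathbb E_\mu\ell^\mu}+\sqrt f+2\sqrt{bK}.$$

Squaring with $(x+y)^2\leqslant(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ proves (6).

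### C.2 Copying

Let $e_t=M_t-V_t$, so that $e_\tau=0$ and $e_t-e_{t-1}=d_t-\hat d_t$. Condition on the probe growing a trace. Let $S$ be the first time with $|Z_S|>1/\varepsilon$, or $\tau$ if there is none.

After $S$ the increments of $Z$ telescope, so $|Z_t|\leqslant2+1/\varepsilon$ for all $t$. The process $Z_t+e_t$ is a bounded martingale in the filtration that includes the extra continuations. Hence $\mathbb EZ_\tau=e_0=p-V_0$. This proves unbiasedness and the bound on $Y$.

For (6), assume $K<\infty$. Put $e^*=\max_t|e_t|$ and

$$\rho_t^2=\mathbb E[(e_t-e_{t-1})^2\mid\mathcal F_{t-1}].$$

Let $h_t$ be the distance $h$ between the two conditional laws of symbol $t$. The chain rule gives $\mathbb E\sum_th_t^2\leqslant K$. We claim that

$$\mathbb E(e^*)^2\leqslant32K,\qquad\mathbb E\sum_t\rho_t^2\leqslant56K . \tag{8}$$

These bounds do not depend on the length of the trace.

*First bound.* Let $Q=(\mu+\nu)/2$ and $\xi=(\mu-\nu)/(\mu+\nu)$. Then $\mu=(1+\xi)Q$ and $\mathbb E_Q\xi^2\leqslant h^2$. From $\mathbb E_Q[(1+\xi)(X-M_t)\mid\mathcal F_t]=0$ we get

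$$\big|M_t-\mathbb E_Q[X\mid\mathcal F_t]\big|\leqslant\mathbb E_Q[\,|\xi|\mid\mathcal F_t].$$

The same holds for $V_t$. So $|e_t|\leqslant2\,\mathbb E_Q[\,|\xi|\mid\mathcal F_t]$, $\mu$-almost surely. Doob's $L^2$ inequality and $\mu\leqslant2Q$ give the first bound.

*Second bound.* Let $\tilde\sigma_t^2=\mathbb E_\mu[\hat d_t^{\,2}\mid\mathcal F_{t-1}]$. By (7) and the triangle inequality,

$$|\hat\sigma_t-\tilde\sigma_t|\leqslant h_t,\qquad|\tilde\sigma_t-\sigma_t|\leqslant\rho_t . \tag{9}$$

Let $a_t=\mathbb E_\mu[\hat d_t\mid\mathcal F_{t-1}]$. The corresponding mean under $\nu$ is zero, so Cauchy–Schwarz gives

$$|a_t|\leqslant h_t(\tilde\sigma_t+\hat\sigma_t)\leqslant h_t(2\sigma_t+2\rho_t+h_t).$$

Expanding $e_\tau^2=0$ gives $e_0^2+\mathbb E\sum_t\rho_t^2=2\,\mathbb E\sum_te_{t-1}a_t$. All terms are integrable because $\bar\tau<\infty$. Since $|e_t|\leqslant1$,

$$\mathbb E\sum_t\rho_t^2\leqslant\mathbb E\sum_t\big(2e_{t-1}^2\sigma_t^2+\tfrac12\rho_t^2+12h_t^2\big).$$

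Put $m_s=\max_{j\leqslant s}e_j^2$ and $m_{-1}=0$. The conditional mean of $\sum_{t>s}\sigma_t^2$ given $\mathcal F_s$ is $\operatorname{Var}(X\mid\mathcal F_s)\leqslant1/4$. Therefore

$$\mathbb E\sum_te_{t-1}^2\sigma_t^2\leqslant\mathbb E\sum_{s\geqslant0}(m_s-m_{s-1})\sum_{t>s}\sigma_t^2\leqslant\tfrac14\mathbb E(e^*)^2\leqslant8K .$$

Substituting proves (8).

*Variance and cost.* We have $|Z_\tau-Z_S|\leqslant\mathbf 1\{S<\tau\}\leqslant\varepsilon|Z_S|$. Up to time $S$, an increment of $Z+e$ has conditional standard deviation at most

$$\tilde\sigma_t/\sqrt{k_t}+\rho_t\leqslant\sigma_t/\sqrt{k_t}+2\rho_t .$$

Orthogonality, Minkowski's inequality and (8) yield

$$\|Z_\tau\|_2\leqslant(1+\varepsilon)\Big(\big(\mathbb E\textstyle\sum_t\sigma_t^2/k_t\big)^{1/2}+C\sqrt K\Big).$$

Put $g_t=fk_t$. Removing the conditioning, $\operatorname{Var}Y\leqslant\|Z_\tau\|_2^2/f$, and the expected number of steps is at most $\mathbb E\sum_tg_t$. The left side of (6) is thus at most

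$$(1+\varepsilon)^3\,\mathbb E\sum_t(\sigma_t^2/g_t+g_t)+C_\varepsilon K/f .$$

Let $r_t=h_t+\rho_t$. By (9), $|\hat\sigma_t-\sigma_t|\leqslant r_t$. Also $\max(f,\hat\sigma_t)\leqslant g_t\leqslant f+\hat\sigma_t$. Hence

$$\sigma_t^2/g_t+g_t\leqslant2\hat\sigma_t+2r_t+r_t^2/f+f\leqslant2\sigma_t+3f+3r_t^2/f .$$

Summing and using $\mathbb E\sum_tr_t^2\leqslant CK$ proves (6). ∎

## D Error and Time Analysis

**Proof of Theorem 2.** The argument allows any $\theta\in[-1/2,3/2]$, which Appendix E uses.

*Validity.* Lemma 2 gives $|\beta_j(Y-\theta)|\leqslant\varepsilon$. If $p\leqslant\theta$, then $\sum_jq_jW_j^+$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it reaches $1/\alpha$ with probability at most $\alpha$. The same holds for $\sum_jq_jW_j^-$ if $p\geqslant\theta$.

*Number of probes.* By symmetry, assume $p>\theta$. Let $N$ be the number of probes, truncated at an arbitrary fixed integer. Let $\mathsf T$ be their expected total number of steps. Let $\mathsf V$ be the expected sum of their conditional variances, which is finite.

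Fix $j$, and put $\beta=\beta_j$ and $L_j=1+\log(1/(\alpha q_j))$. Before the last probe $W_j^+<1/(\alpha q_j)$, so after it $\log W_j^+\leqslant L_j$. By (3),

$$\beta\Delta\,\mathbb EN-\frac{\beta^2}{2(1-\varepsilon)}\big(\mathsf V+\Delta^2\,\mathbb EN\big)\leqslant L_j .$$

Since $\beta\Delta\leqslant\varepsilon$,

$$\mathbb EN\leqslant\frac{L_j}{(1-\varepsilon)\beta\Delta}+\frac{\beta\,\mathsf V}{2(1-\varepsilon)^2\Delta} . \tag{10}$$

Always $\mathsf V\leqslant C_\varepsilon f^{-2}\,\mathbb EN$. For large $j$, (10) therefore bounds $\mathbb EN$ independently of the truncation. Each probe is finite, so the algorithm terminates with probability one.

*Learning.* Assume $D_r<\infty$. Let $\nu_n$ guide probe $n$, and let $\pi_r$ be $\pi$ conditioned on $\{\mathrm{KL}(\mu\|\mu')\leqslant r\}$. In the next display, sums and products run over the probes $n\leqslant N$ that record a trace $\omega_n$. Bayes' rule and Jensen's inequality give

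$$\sum\log\frac{\mu(\omega_n)}{\nu_n(\omega_n)}=-\log\int\prod\frac{\mu'(\omega_n)}{\mu(\omega_n)}\,d\pi(\mu')\leqslant D_r+\int\sum\log\frac{\mu(\omega_n)}{\mu'(\omega_n)}\,d\pi_r(\mu').$$

Each probe records a fresh trace with probability $f$. Taking expectations,

$$f\,\mathbb E\sum_{n\leqslant N}\mathrm{KL}(\mu\|\nu_n)\leqslant D_r+rf\,\mathbb EN .$$

Summing (6) over the probes now gives

$$\mathsf V+\mathsf T\leqslant2\Gamma\,\mathbb EN+\frac{C_\varepsilon D_r}{f^2},\qquad\Gamma=(1+\varepsilon)^3R+C_\varepsilon\Big(f\bar\tau+\frac rf\Big). \tag{11}$$

*Choice of the bet.* Take the least $j$ with $\beta_j\leqslant(1-\varepsilon)^2\Delta/\Gamma$. The last term of (10) is then at most $\mathsf V/(2\Gamma)$. When (10) is substituted into (11), $\mathsf V$ cancels:

$$\mathsf T\leqslant\frac{2\Gamma L_j}{(1-\varepsilon)\beta\Delta}+\frac{C_\varepsilon D_r}{f^2}.$$

By minimality of $j$,

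$$\frac1\beta\leqslant\frac{(1+\varepsilon)\Gamma}{(1-\varepsilon)^2\Delta}+\frac2{\varepsilon^2f}.$$

Also $f\Gamma\leqslant C_\varepsilon\bar\tau$, so $j\leqslant C_\varepsilon\log(16\bar\tau/\Delta)$ and $L_j\leqslant L_\varepsilon$. Using $C_\varepsilon\Gamma/(f\Delta)\leqslant\varepsilon\Gamma^2/\Delta^2+C'_\varepsilon/f^2$, we obtain

$$\mathsf T\leqslant(1+C\varepsilon)\frac{2\Gamma^2L_\varepsilon}{\Delta^2}+C_\varepsilon\frac{L_\varepsilon+D_r}{f^2}.$$

Finally, $\Gamma^2\leqslant(1+\varepsilon)^7R^2+C_\varepsilon(f\bar\tau+r/f)^2$. Monotone convergence removes the truncation. ∎

When $f=1$, either probe completes exactly one trace and returns $Y=X$. Then $\mathsf V\leqslant\mathbb EN$. Inequality (10), with the least $j$ such that $\beta_j\leqslant\Delta/2$, gives for every prior

$$\mathbb ET\leqslant C_\varepsilon\,\bar\tau L_\varepsilon/\Delta^2 . \tag{12}$$

## E Choosing the Floor

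**Proof of Theorem 3.** Write $\mathcal A(\theta',\alpha',f)$ for a fresh run of Algorithm 1 with $\varepsilon=1/8$.

*The checker.* It works through levels $k=1,2,\dots$, with $\delta=2^{-k}$. A level has one stage for $\theta'=\theta+\delta$ and one for $\theta'=\theta-\delta$. A stage consists of trials $i=1,2,\dots$, with

$$\alpha'=\frac\alpha{100k^2i^2},\qquad L'=\log\frac1{\alpha'}+\log\log\frac{32B}\delta,\qquad f=\min\Big\{1,\frac\delta B\sqrt{\frac{2^i}{L'}}\Big\}.$$

Trial $i$ runs $\mathcal A(\theta,\alpha',f)$ and $\mathcal A(\theta',\alpha',f)$ for at most $C_02^i$ steps each, where $C_0$ is a large absolute constant. The stage ends with the first answer obtained.

An answer about $\theta$ decides the problem, and so do the answers $p\geqslant\theta+\delta$ and $p<\theta-\delta$. After any other answer the checker moves on. In alternate steps it also runs $\mathcal A(\theta,\alpha/2,1)$, and it returns the first decision reached.

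*Validity.* The error bounds of all the runs sum to less than $\alpha$.

*Time.* By (12), the extra run gives the bound $CBL/\Delta^2$. This also proves the theorem if $r>1$ or $D_r>L/\Delta^2$, so assume neither. Put

$$t_k=\frac{(R^2+rB)L}{\delta^2}+\frac B\delta\sqrt{L(L+D_r)} .$$

In each trial, one of the two thresholds is at distance at least $\delta/2$ from $p$. By Theorem 2, without its time limit that run would have expected length at most

$$C\left(\frac{(R^2+f^2B^2+r^2/f^2)L'}{\delta^2}+\frac{L'+D_r}{f^2}\right).$$

Suppose that

$$2^i\geqslant\max(1,L'/L)\,t_k . \tag{13}$$

If $f<1$, substitution shows that each of the four terms in the parentheses is at most $2^i$. If $f=1$, then $2^i\geqslant B^2L'/\delta^2$, and (12) bounds the expected length by $C2^i$. For a suitable $C_0$, Markov's inequality shows that the trial produces an answer with probability at least $7/8$.

Let $k_0$ be the first level with $\delta<\Delta$, and put $m=\max(0,k-k_0)$. Then

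$$L'\leqslant C(L+m+\log i),\qquad t_k\leqslant C4^mBL/\Delta^2 .$$

In particular $\log\log(4t_k)\leqslant C(L+m)$. It follows that (13) holds whenever $2^i\geqslant C'(1+m)t_k$, for a large absolute $C'$. The time limits double from trial to trial, so a level has expected length at most $C(1+m)t_k$.

A level with $k\geqslant k_0$ is passed without a decision only if some run in it errs. This has probability at most $1/25$. Level $k_0+m$ is therefore reached with probability at most $25^{-m}$. The expected total length is at most

$$C\sum_{k\leqslant k_0}t_k+C\sum_{m\geqslant1}(1+m)(4/25)^m\,t_{k_0}\leqslant Ct_{k_0}.$$

Since $2^{-k_0}\geqslant\Delta/2$, this is the required bound. ∎

## F The Cost of an Uncertain Prior

**Proof of Theorem 4.** Let $a\in\{0\}\cup[\Delta,1/8]$, to be chosen below. Put

$$a'=a+4\Delta,\qquad\theta=a+2\Delta,\qquad m=\lceil Aa'L_0/\Delta^2\rceil,$$

where $A$ is a large absolute constant.

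A trace consists of a *type* $i\in\{1,\dots,m\}$, then $B-2$ fixed symbols, then its verdict. For $b\in\{0,1\}^m$, the model $\mu_b$ chooses $i$ uniformly and has verdict $b_i$. The first symbol determines the verdict under $\mu_b$, so $R=\sqrt{p(1-p)}\leqslant1/2$.

Consider the two mixtures in which the $b_i$ are independent Bernoulli variables with mean $a$ or $a'$. By Bernstein's inequality, under either mixture $p(\mu_b)$ differs from that mean by more than $\Delta$ with probability at most $\eta=2\alpha^{A/3}\leqslant\alpha$.

Our family consists of the $\mu_b$ that have positive probability under the first mixture and satisfy $|p(\mu_b)-a|\leqslant\Delta$. We may assume that $\mathbb ET$ is finite on the family. The checker then accepts $H_1$ with probability at least $1-2\alpha$ under the first mixture, and at most $2\alpha$ under the second.

Let $I\leqslant m$ be the number of types whose verdict the checker sees. Distinct types have disjoint paths, so $T\geqslant BI$ even with copying. Only the first sight of each verdict distinguishes the mixtures. The chain rule and data processing give, under the first mixture,

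$$\mathrm{kl}(a,a')\,\mathbb EI\geqslant\mathrm{kl}(1-2\alpha,2\alpha)\geqslant L_0/2 .$$

Since

$$\mathrm{kl}(a,a')\leqslant\frac{16\Delta^2}{a'(1-a')}\leqslant\frac{22\Delta^2}{a'},$$

we have $\mathbb EI\geqslant a'L_0/(44\Delta^2)$. Models outside the family contribute at most $\eta m$, which is less than half of this bound when $A$ is large. Some member of the family therefore has

$$\mathbb ET\geqslant\frac{B(a+4\Delta)L_0}{88\Delta^2} .$$

If $a=0$, the family has one member. Otherwise each member has at most $2am$ ones, so the logarithm of the size of the family is at most

$$2am\log\frac e{2a}\leqslant\frac{Ca^2L_0\log(1/\Delta)}{\Delta^2}.$$

Take $a=c\Delta\sqrt{D/(L_0\log(1/\Delta))}$ if this is at least $\Delta$, and $a=0$ otherwise. For small $c$, we have $a\leqslant1/8$ and at most $e^D$ models. In both cases the stated lower bound follows. ∎

## G The Autocatalytic Model

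**Proof of Proposition 2.** Let $U_t$ be the fraction of the first $t$ reactions taken by the first species, continuing the process to time $n$ if necessary. This is Pólya's urn. Thus $U_t$ is uniform on $\{0,1/t,\dots,1\}$, and given $U_n$ the reactions are in uniformly random order. Hoeffding's inequality for sampling without replacement [11] gives

$$\mathbb P\big(\pm(U_t-U_n)\geqslant x\mid U_n\big)\leqslant e^{-2tx^2}.$$

For $0<z\leqslant1$, put $m=\min(n,\lceil1/z\rceil)$. At times $t=1,2,4,\dots$ below $m$, stop if

$$|U_t-\tfrac12|\geqslant a_t:=\sqrt{\log(4/(zt))/t}.$$

Stop at $m$ at the latest, and guess the current majority. Call this time $S$. Stopping earlier when the trace is complete only helps, and $\mathbb E(X-M_S)^2$ is at most the probability of a wrong guess.

At each of the times above, uniformity gives $\mathbb P(S>t)\leqslant3a_t$. Summing,

$$\mathbb ES\leqslant C\sqrt{m\log(4/(zm))}.$$

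The probability of stopping with a wrong guess at such a time $t$ is at most

$$e^{-2ta_t^2}\,\mathbb E\,e^{-2t(U_n-1/2)^2}\leqslant C(zt)^2t^{-1/2}.$$

These probabilities sum to at most $Cz^2m^{3/2}$. At time $m$, the error probability is zero if $m=n$, and at most $Cm^{-1/2}$ otherwise. Hence

$$\Phi(z)\leqslant\begin{cases}Cz\sqrt{n\log(4/(zn))}+Cz^2n^{3/2},&0<z\leqslant1/n,\\ C\sqrt z,&1/n\leqslant z\leqslant1,\\ 1/4,&z\geqslant1.\end{cases}$$

In the integral of Proposition 1, the outer ranges contribute $O(1)$ and the middle range contributes $O(\log n)$. ∎
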